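\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\ctI}{\mathcal{T}_{\Idx}}
\newcommand{\lfI}{\mathcal{L}_{\Idx}}
\newcommand{\ctII}{\mathcal{T}_{\Idx\times\Idx}}
\newcommand{\lfII}{\mathcal{L}_{\Idx\times\Idx}}
\newcommand{\lfiII}{\mathcal{L}_{\Idx\times\Idx}^-}
\newcommand{\lfaII}{\mathcal{L}_{\Idx\times\Idx}^+}
\newcommand{\ctIII}{\mathcal{T}_{\Idx\times\Idx\times\Idx}}
\DeclareMathOperator{\sons}{sons}
\newcommand{\W}[1]{W_{\mathrm{#1}}}
\newcommand{\Csp}{C_{\mathrm{sp}}}
\newcommand{\Cad}{C_{\mathrm{ad}}}
\newcommand{\Cmg}{C_{\mathrm{mg}}}
\newcommand{\Cupd}{C_{\mathrm{up}}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
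\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\title{A short proof of the complexity estimates for triangular
  hierarchical matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
  A hierarchical matrix can be inverted approximately by computing its LR
  factorization, inverting both factors, and multiplying the inverses.
  B\"orm has shown that, in his cost model, these four steps together cost
  no more than one matrix multiplication.
  He assumes a binary cluster tree with a fixed leaf size threshold and
  an admissible block tree without low-rank diagonal blocks.

  We give a shorter proof under the same assumptions.
  The four algorithms recurse like the four terms of
  $(L+R)^2=LR+LL+RR+RL$, so one application of the distributive law
  replaces the separate induction steps for left solves, right solves, and
  the final estimate.

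  We also obtain the accompanying bound for the multiplication on sparse
  block trees from one counting argument, with a slightly smaller constant.
\end{abstract}

\section{Introduction}

Hierarchical matrices, or $\mathcal{H}$-matrices \cite{HA99,GRHA03,HA15},
represent a large matrix by a tree of blocks whose leaves are either small
or of low rank.
They admit fast approximate arithmetic, and in particular an LR
factorization \cite{LI04,GRKRLE09} that serves as a solver or
preconditioner for discretized differential and integral equations.

The usual way to analyze this factorization is to compare it with the
multiplication, see \cite{HA15} and, for $\mathcal{H}^2$-matrices,
\cite[Theorems~7 and~8]{BORE14}.
For a dense $n\times n$ matrix, the comparison leaves room for three more
tasks.
The factorization $G=LR$ and the product of the inverted factors take
$d(n):=n(4n^2-3n-1)/6$ operations each, the two triangular inversions take
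at most $e(n):=n(2n^2+4)/6$ each, and
\begin{equation}\label{eq:dense}
  2d(n)+2e(n)=2n^3-n^2+n\leq 2n^3 .
\end{equation}
A related fact is that the stages of a dense inversion can be rearranged
into one Gauss--Jordan sweep, see, e.g., \cite{QUQUSUGE01}.

The main theorem of B\"orm's paper \cite[Theorem~7]{BO19} extends
(\ref{eq:dense}) to $\mathcal{H}$-matrices: the cost bounds of the four
algorithms add up to no more than that of the multiplication.
It requires that the cluster tree is binary, that its leaves are exactly the
clusters up to a given size, that every dense block involves a leaf cluster,
and that no diagonal block is stored in low-rank form.
The proof, which is the only one we know, consists of four inductions.
They treat solves with vectors, solves with $\mathcal{H}$-matrices from
the left, solves from the right (by analogy), and finally the four
algorithms, whose eighteen recursive terms are regrouped by hand.

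Our first aim is a shorter proof of this theorem.
The four algorithms are derived from the equations
\begin{equation*}
  LR=G,\qquad L\widetilde L=I,\qquad R\widetilde R=I,\qquad
  \widetilde R\widetilde L=\widetilde G,
\end{equation*}
and each makes one call for every nonzero term of the block product on
the left.
So do the triangular solves.
Which matrix is the unknown affects the order of the calls, but not
the recurrence for their cost.
Hence all eight algorithms obey the same recurrence, the rule for multiplying
block matrices, and this rule is bilinear.
Since a lower and an upper triangular pattern add up to a full one,
the last three inductions become a single one with a one-line step.
The cost model, the product tree, and the elementary estimate for solves with
vectors come from \cite{BO19}; we prove every estimate that we use.

Our second aim is the bound for the multiplication itself
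\cite[Theorem~9]{BO19}.
It applies to sparse block trees and is quadratic in the sparsity constant,
in the depth, and in a common bound for the local rank and the ranks of the
leaf blocks.
We combine the standard summation by levels \cite{GRHA03} with one count that
covers both factors and the result.

\section{Definitions}

We use the notation of \cite{BO19}.

\begin{definition}[Cluster tree]
A \emph{cluster tree} $\ctI$ for a finite set $\Idx$ is a finite rooted tree
whose nodes $t$, the \emph{clusters}, carry sets $\hat t\subseteq\Idx$.
The root carries $\Idx$, and the set of a non-leaf cluster is the disjoint
union of the sets of its sons.
We write $\lfI$ for the leaves.
The root has level $0$.
\end{definition}

\begin{definition}[Block tree]
A \emph{block tree} $\ctII$ is a tree of pairs of clusters, the
\emph{blocks}.
Its root pairs the root of $\ctI$ with itself, and a non-leaf block $(t,s)$
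has the sons $\sons(t)\times\sons(s)$.
Its leaves $\lfII$ are divided into \emph{admissible} leaves $\lfaII$
and \emph{inadmissible} leaves $\lfiII$.
\end{definition}

An $\mathcal{H}$-matrix of local rank $k\geq1$ stores each admissible leaf as
a product $AB^*$ of matrices with $k$ columns, and each inadmissible leaf as a
dense array.
For a leaf $b=(t,s)$ we put
\begin{equation*}
  k_b=k_{ts}:=\begin{cases}
    k & \text{if } b\in\lfaII,\\
    \min\{|\hat t|,|\hat s|\} & \text{if } b\in\lfiII.
  \end{cases}
\end{equation*}
As in \cite{BO19}, we assume throughout that no diagonal block $(t,t)$ is
admissible.

\begin{definition}[Product tree]
The \emph{product tree} $\ctIII$ consists of the triples $\pi=(t,s,r)$
for which $(t,s)$ and $(s,r)$ are blocks.
If one of these two blocks is a leaf, so is $\pi$.
Otherwise $\sons(\pi)=\sons(t)\times\sons(s)\times\sons(r)$.
\end{definition}

The clusters in a block or in a triple all have the same level.

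\section{\texorpdfstring{Cost of the basic $\mathcal{H}$-matrix operations}
  {Cost of the basic H-matrix operations}}

Both theorems are statements about the cost functions of \cite{BO19}, which
we restate in this section and the next.

An \emph{evaluation} multiplies a block, or its adjoint, by $\ell$ vectors.
An \emph{update} adds a matrix of rank $\ell$ to a block.
For leaves, their costs are
\begin{align}
  \W{ev}(t,s,\ell)&:=\begin{cases}
    2\ell k(|\hat t|+|\hat s|) & \text{if } (t,s)\in\lfaII,\\
    \ell(2|\hat t|\,|\hat s|+\min\{|\hat t|,|\hat s|\})
      & \text{if } (t,s)\in\lfiII,
  \end{cases}\label{eq:ev}\\
  \W{up}(t,s,\ell)&:=\begin{cases}
    \Cad(k+\ell)^2(|\hat t|+|\hat s|) & \text{if } (t,s)\in\lfaII,\\
    2\ell|\hat t|\,|\hat s| & \text{if } (t,s)\in\lfiII,
  \end{cases}\label{eq:up}
\end{align}
with a constant $\Cad\geq0$.
For a non-leaf block, each cost is the sum of its values at the sons.
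An update may also act on a pair $(t,s)\notin\ctII$ inside a low-rank leaf,
and then the first line of (\ref{eq:up}) applies.

The multiplication of the blocks $(t,s)$ and $(s,r)$ costs
\begin{equation}\label{eq:mm}
  \W{mm}(\pi):=\begin{cases}
    \W{ev}(s,r,k_{ts})+\W{up}(t,r,k_{ts})
      & \text{if } (t,s)\in\lfII,\\
    \W{ev}(t,s,k_{sr})+\W{up}(t,r,k_{sr})
      & \text{if only } (s,r)\in\lfII,\\
    \Cmg k^2(|\hat t|+|\hat r|)+\sum_{\pi'\in\sons(\pi)}\W{mm}(\pi')
      & \text{otherwise,}
  \end{cases}
\end{equation}
where $\pi=(t,s,r)\in\ctIII$ and the constant $\Cmg\geq0$ accounts for
merging low-rank submatrices.

\section{Cost of the triangular algorithms}

In this section and the next, $\ctI$ is binary, the sons of a non-leaf
cluster $t$ are called $t_1$ and $t_2$, and there is a number $\varrho$
such that
\begin{equation}\label{eq:assume}
  (t,s)\in\lfiII\ \Longrightarrow\ t\in\lfI\text{ or }s\in\lfI,
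  \qquad\qquad
  t\in\lfI\iff|\hat t|\leq\varrho .
\end{equation}
A block tree with the first property is called \emph{admissible}.
In such a tree, a diagonal block $(t,t)$ is a leaf exactly when $t$ is,
so $(t,t)$ is a block for every cluster $t$.

\paragraph{Solves with vectors}
Solving a lower or an upper triangular system on $(t,t)$ for $\ell$ vectors
costs $\W{ls}(t,\ell)$ or $\W{rs}(t,\ell)$, respectively.
Both equal $\ell|\hat t|^2$ if $t$ is a leaf, and otherwise
\begin{align*}
  \W{ls}(t,\ell)&=\W{ls}(t_1,\ell)+\W{ev}(t_2,t_1,\ell)+\W{ls}(t_2,\ell),\\
  \W{rs}(t,\ell)&=\W{rs}(t_1,\ell)+\W{ev}(t_1,t_2,\ell)+\W{rs}(t_2,\ell).
\end{align*}

\paragraph{Solves with matrices}
The costs of solving $LX=Y$ and $RX=Y$ on a block $b=(t,s)$ are
$\W{ll}(b)$ and $\W{rl}(b)$.
Those of solving $XL=Y$ and $XR=Y$ on a block $b=(s,t)$ are
$\W{lr}(b)$ and $\W{rr}(b)$.
A leaf $b$ is treated as a set of $\ell$ vectors, with $\ell=k$ if $b$ is
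admissible and $\ell=|\hat s|$ if not.
The solve with $L$ then costs $\W{ls}(t,\ell)$ and the solve with $R$
costs $\W{rs}(t,\ell)$.\footnote{In \cite{BO19} the leaf values of $\W{lr}$
and $\W{rr}$ are interchanged. Only their sum enters our proof, so it covers
both conventions.}
For a non-leaf block,
\begin{equation}\label{eq:solves}
\begin{aligned}
  \W{ll}(t,s)&=\textstyle\sum_{h=1}^2\bigl(
    \W{ll}(t_1,s_h)+\W{mm}(t_2,t_1,s_h)+\W{ll}(t_2,s_h)\bigr),\\
  \W{rl}(t,s)&=\textstyle\sum_{h=1}^2\bigl(
    \W{rl}(t_1,s_h)+\W{mm}(t_1,t_2,s_h)+\W{rl}(t_2,s_h)\bigr),\\
  \W{lr}(s,t)&=\textstyle\sum_{i=1}^2\bigl(
    \W{lr}(s_i,t_1)+\W{mm}(s_i,t_2,t_1)+\W{lr}(s_i,t_2)\bigr),\\
  \W{rr}(s,t)&=\textstyle\sum_{i=1}^2\bigl(
    \W{rr}(s_i,t_1)+\W{mm}(s_i,t_1,t_2)+\W{rr}(s_i,t_2)\bigr).
\end{aligned}
\end{equation}

\paragraph{Factorization, inversion, and product}
On the block $(t,t)$, the LR factorization costs $\W{dc}(t)$, the inversions
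of $L$ and $R$ cost $\W{li}(t)$ and $\W{ri}(t)$, and forming
$R^{-1}L^{-1}$ costs $\W{in}(t)$.
If $t$ is a leaf, we have $\W{dc}(t)=\W{in}(t)=d(|\hat t|)$ and
$\W{li}(t)=\W{ri}(t)=e(|\hat t|)$.
Otherwise
\begin{equation}\label{eq:four}
\begin{aligned}
  \W{dc}(t)&=\W{dc}(t_1)+\W{ll}(t_1,t_2)+\W{rr}(t_2,t_1)
             +\W{mm}(t_2,t_1,t_2)+\W{dc}(t_2),\\
  \W{li}(t)&=\W{li}(t_1)+\W{lr}(t_2,t_1)+\W{ll}(t_2,t_1)+\W{li}(t_2),\\
  \W{ri}(t)&=\W{ri}(t_1)+\W{rl}(t_1,t_2)+\W{rr}(t_1,t_2)+\W{ri}(t_2),\\
  \W{in}(t)&=\W{in}(t_1)+\W{mm}(t_1,t_2,t_1)+\W{lr}(t_1,t_2)
             +\W{rl}(t_2,t_1)+\W{in}(t_2).
\end{aligned}
\end{equation}

\section{Complexity of the combined operations}

We name each algorithm by the shapes of the two factors in its equation.

\begin{definition}[Shapes]
The \emph{shapes} of a diagonal block are the symbols $\sL$ and $\sR$, and
the only shape of any other block is $\sF$ (``full'').
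They split according to
\begin{equation*}
  (\sL_{ij})=\begin{pmatrix}\sL&0\\ \sF&\sL\end{pmatrix},\qquad
  (\sR_{ij})=\begin{pmatrix}\sR&\sF\\ 0&\sR\end{pmatrix},\qquad
  (\sF_{ij})=\begin{pmatrix}\sF&\sF\\ \sF&\sF\end{pmatrix}.
\end{equation*}
For $\pi=(t,s,r)\in\ctIII$, a shape $X$ of $(t,s)$, and a shape $Y$ of
$(s,r)$, we define $W_\pi(X,Y)$ by the table
\begin{equation*}
  \begin{array}{c|lll}
      & Y=\sL & Y=\sR & Y=\sF\\ \hline
    X=\sL & \W{li}(s) & \W{dc}(s) & \W{ll}(s,r)\\
    X=\sR & \W{in}(s) & \W{ri}(s) & \W{rl}(s,r)\\
    X=\sF & \W{lr}(t,s) & \W{rr}(t,s) & \W{mm}(t,s,r)
  \end{array}
\end{equation*}
We extend $X\mapsto X_{ij}$ linearly and $W_\pi$ bilinearly to formal sums
of shapes.
In particular, $W_\pi$ vanishes if an argument is $0$.
\end{definition}

In this notation, the recurrences (\ref{eq:solves}) and (\ref{eq:four}) all
read
\begin{equation}\label{eq:rule}
  W_\pi(X,Y)=\sum_{i,j,h=1}^2 W_{(t_i,s_j,r_h)}(X_{ij},Y_{jh}),
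\end{equation}
where $\pi=(t,s,r)$ is a non-leaf triple with $t=s$ or $s=r$.
Indeed, the indices $ijh$ for which $X_{ij}$ and $Y_{jh}$ are both nonzero
are
\begin{equation*}
  \begin{array}{ll@{\qquad\qquad}ll}
    \sL\sF: & 11h,\ 21h,\ 22h, & \sL\sR: & 111,\ 112,\ 211,\ 212,\ 222,\\
    \sR\sF: & 11h,\ 12h,\ 22h, & \sL\sL: & 111,\ 211,\ 221,\ 222,\\
    \sF\sL: & i11,\ i21,\ i22, & \sR\sR: & 111,\ 112,\ 122,\ 222,\\
    \sF\sR: & i11,\ i12,\ i22, & \sR\sL: & 111,\ 121,\ 122,\ 221,\ 222,
  \end{array}
\end{equation*}
and these give the terms of (\ref{eq:solves}) and (\ref{eq:four}) in the
order printed.
Both sides of (\ref{eq:rule}) are bilinear, so it also holds for sums of
shapes.

\begin{theorem}[Combined complexity]\label{th:combined}
Let $\ctI$ be binary, let (\ref{eq:assume}) hold, and let no diagonal block
be admissible.
Then every cluster $t$ satisfies
\begin{equation*}
  \W{dc}(t)+\W{li}(t)+\W{ri}(t)+\W{in}(t)\leq\W{mm}(t,t,t).
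\end{equation*}
\end{theorem}

\begin{proof}
Put $\sG_{ts}:=\sL+\sR$ if $t=s$ and $\sG_{ts}:=\sF$ otherwise.
Since
\begin{equation*}
  \begin{pmatrix}\sL&0\\ \sF&\sL\end{pmatrix}
  +\begin{pmatrix}\sR&\sF\\ 0&\sR\end{pmatrix}
  =\begin{pmatrix}\sL+\sR&\sF\\ \sF&\sL+\sR\end{pmatrix},
\end{equation*}
we have $(\sG_{ts})_{ij}=\sG_{t_is_j}$ for every non-leaf block.
For $\pi=(t,s,r)\in\ctIII$ let $V(\pi):=W_\pi(\sG_{ts},\sG_{sr})$.
The left side of the theorem is $V(t,t,t)$, and we prove
$V(\pi)\leq\W{mm}(\pi)$ by induction over the product tree.

If $t\neq s$ and $s\neq r$, both sides are equal by definition.
So let $t=s$ or $s=r$.
If $\pi$ is not a leaf, (\ref{eq:rule}) and (\ref{eq:mm}) give
\begin{equation*}
  V(\pi)=\sum_{\pi'\in\sons(\pi)}V(\pi')
  \leq\sum_{\pi'\in\sons(\pi)}\W{mm}(\pi')\leq\W{mm}(\pi).
\end{equation*}

Now let $\pi$ be a leaf.
One of its two blocks is $(s,s)$; write the other as $b=(s,u)$ or $b=(u,s)$.
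Then $b$ is a leaf, since otherwise $s$, and hence $(s,s)$ and $\pi$, would
have sons.
Let $\ell=k$ if $b$ is admissible and $\ell=|\hat u|$ if not.
We have
\begin{equation}\label{eq:leaf}
  V(\pi)\leq\W{ls}(s,\ell)+\W{rs}(s,\ell)\leq\W{ev}(s,s,\ell).
\end{equation}
The first inequality holds by definition if $u\neq s$, and it is
(\ref{eq:dense}) if $u=s$.
The two sides of the second both obey the recurrence
$f(s)=f(s_1)+f(s_2)+\W{ev}(s_1,s_2,\ell)+\W{ev}(s_2,s_1,\ell)$,
with leaf values $2\ell|\hat s|^2$ and $2\ell|\hat s|^2+\ell|\hat s|$,
respectively.

If $t=s\in\lfI$, then (\ref{eq:mm}), (\ref{eq:ev}), and (\ref{eq:leaf}) yield
\begin{equation*}
  \W{mm}(\pi)\geq\W{ev}(b,|\hat s|)\geq2\ell|\hat s|^2\geq V(\pi).
\end{equation*}
Otherwise $b$ is the first block of $\pi$ or its only leaf block, so
\begin{equation*}
  \W{mm}(\pi)=\W{ev}(s,s,k_b)+\W{up}(b,k_b).
\end{equation*}
If $k_b=\ell$, the first summand is at least $V(\pi)$ by (\ref{eq:leaf}).
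If not, $b$ is inadmissible and $k_b=|\hat s|<|\hat u|=\ell$.
By (\ref{eq:assume}), the smaller cluster $s$ is then a leaf, and the second
summand is $2\ell|\hat s|^2\geq V(\pi)$.
\end{proof}

\begin{remark}[Solves from the right]
The last case of the proof arises only for solves from the right, whose
analysis is not written out in \cite{BO19}.
The update term is needed there, because the evaluation costs only
$2|\hat s|^3+|\hat s|^2$.
\end{remark}

\section{\texorpdfstring{Complexity of the $\mathcal{H}$-matrix product}
  {Complexity of the H-matrix product}}

It remains to bound $\W{mm}$.
We no longer need a binary tree or (\ref{eq:assume}).
Instead we fix numbers $p$, $\Csp$, and $\hat k$ with the following
properties:
\begin{itemize}
  \item every cluster has level at most $p$;
  \item the block tree is \emph{sparse}: every cluster is the first
    component of at most $\Csp$ blocks and the second component of at most
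    $\Csp$ blocks;
  \item $k\leq\hat k$, and $k_b\leq\hat k$ for all $b\in\lfII$.
\end{itemize}
The choice in \cite{BO19} is $\hat k=\max_b k_b$.
It satisfies $k\leq\hat k$ as soon as one leaf is admissible.
If none is, $k$ still occurs in the merging term of (\ref{eq:mm}), and
\cite{BO19} uses $k\leq\hat k$ tacitly.

The \emph{pieces} of a non-leaf block are the leaves below it.
Any other pair of clusters is its own only piece.
The cost of an evaluation or an update is thus a sum over pieces.
With $\Cupd:=\max\{\Cad,1\}$ and $\ell\leq\hat k$, formulas (\ref{eq:ev}) and
(\ref{eq:up}) show that a piece $(u,v)$ contributes at most
\begin{equation}\label{eq:piece}
  2\hat k^2(|\hat u|+|\hat v|)\ \text{ to $\W{ev}$},\qquad
  4\Cupd\hat k^2(|\hat u|+|\hat v|)\ \text{ to $\W{up}$}.
\end{equation}
A triple $(t,s,r)$ has the three \emph{faces} $(t,s)$, $(s,r)$, and $(t,r)$.
One count applies to all of them.

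\begin{lemma}[Counting pieces]\label{le:count}
A cluster occupies a given position in at most $\Csp^2$ triples.
Moreover, fix a level $j$ and one of the three faces, and list the pieces
$(u,v)$ of this face for all triples on level $j$, with repetitions.
Then every cluster occurs at most $\Csp^2$ times as $u$ and at most
$\Csp^2$ times as $v$.
\end{lemma}

\begin{proof}
Adjacent components of a triple form a block.
Once one component is known, the others can therefore be chosen successively
in at most $\Csp$ ways each.
This proves the first claim.
It also proves the second for $u$ on level $j$, since then $(u,v)$ is the
face itself.

If $u$ lies deeper, $(u,v)$ is a block, which leaves at most $\Csp$ choices
for $v$.
The face consists of the ancestors of $u$ and $v$ on level $j$, and there are
at most $\Csp$ choices for the third component of the triple.
The same argument applies to $v$.
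\end{proof}

\begin{theorem}[Matrix multiplication]\label{th:mm}
Let $p$, $\Csp$, and $\hat k$ be as above, and let no diagonal block be
admissible.
Then every $(t,s,r)\in\ctIII$ satisfies
\begin{equation*}
  \W{mm}(t,s,r)\leq(2+2\Cupd+\Cmg)\,\Csp^2(p+1)^2\hat k^2
  (|\hat t|+|\hat s|+|\hat r|).
\end{equation*}
\end{theorem}

\begin{proof}
Let $N:=|\hat t|+|\hat s|+|\hat r|$.
If the root block is a leaf, it is a dense block of order
$n=N/3\leq\hat k$, and the cost is $4n^3+n^2\leq2\hat k^2N$.

Otherwise all leaves of the product tree lie on levels $1,\ldots,p$.
We unroll (\ref{eq:mm}) over the subtree rooted at $(t,s,r)$.
Fix a face, and consider its pieces $(u,v)$ for the leaf triples of this
subtree on level $j$.
They lie on levels $j,\ldots,p$, and the clusters on one level are disjoint.
By Lemma~\ref{le:count}, the sizes $|\hat u|+|\hat v|$ therefore add up to at
most $\Csp^2(p+1-j)N$.
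Evaluations act on two of the faces and updates on the third, so by
(\ref{eq:piece}) they cost at most
\begin{equation*}
  (2+2+4\Cupd)\,\hat k^2\Csp^2N\sum_{j=1}^p(p+1-j)
  =(2+2\Cupd)\,\Csp^2\,p(p+1)\,\hat k^2N .
\end{equation*}
By the first claim of the lemma, merging costs at most
$\Cmg\Csp^2\hat k^2N$ on each of at most $p+1$ levels.
Adding the two bounds completes the proof.
\end{proof}

Theorem~\ref{th:mm} implies \cite[Theorem~9]{BO19}, where the constant is
$4+2\Cupd+\Cmg$.
Under the assumptions of both theorems, the cost of inverting an
$\mathcal{H}$-matrix through its LR factorization is consequently at most
$3(2+2\Cupd+\Cmg)\,\Csp^2(p+1)^2\hat k^2|\Idx|$.

\begin{thebibliography}{9}

\bibitem{BO19}
S.~B\"orm.
\newblock Complexity estimates for triangular hierarchical matrix algorithms.
\newblock arXiv:1905.10824, 2019.

\bibitem{BORE14}
S.~B\"orm and K.~Reimer.
\newblock Efficient arithmetic operations for rank-structured matrices based
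  on hierarchical low-rank updates.
\newblock arXiv:1402.5056, 2014.

\bibitem{GRHA03}
L.~Grasedyck and W.~Hackbusch.
\newblock Construction and arithmetics of $\mathcal{H}$-matrices.
\newblock \emph{Computing}, 70:295--334, 2003.

\bibitem{GRKRLE09}
L.~Grasedyck, R.~Kriemann, and S.~Le~Borne.
\newblock Domain decomposition based $\mathcal{H}$-LU preconditioning.
\newblock \emph{Numer. Math.}, 112:565--600, 2009.

\bibitem{HA99}
W.~Hackbusch.
\newblock A sparse matrix arithmetic based on $\mathcal{H}$-matrices.
  Part~I: Introduction to $\mathcal{H}$-matrices.
\newblock \emph{Computing}, 62:89--108, 1999.

\bibitem{HA15}
W.~Hackbusch.
\newblock \emph{Hierarchical Matrices: Algorithms and Analysis}.
\newblock Springer, 2015.

\bibitem{LI04}
M.~Lintner.
\newblock The eigenvalue problem for the 2D Laplacian in
  $\mathcal{H}$-matrix arithmetic and application to the heat and wave
  equation.
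\newblock \emph{Computing}, 72:293--323, 2004.

\bibitem{QUQUSUGE01}
E.~S. Quintana, G.~Quintana, X.~Sun, and R.~van~de~Geijn.
\newblock A note on parallel matrix inversion.
\newblock \emph{SIAM J. Sci. Comput.}, 22:1762--1771, 2001.

\end{thebibliography}

\end{document}
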